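# Sharp Growth Conditions for Penalized Likelihood Inference with Survey Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jasiak and Tuvaandorj (2023) justify debiased Lasso and $C(\alpha)$ tests in survey-weighted generalized linear models when $p^2/n\to0$ and $m\log p\sqrt{p/n}\to0$, where $m$ of the $p$ slopes are nonzero. We determine how far these conditions can be relaxed, for bounded outcomes, weights and linear index and for bounded, sub-Gaussian, well-conditioned regressors. In logit models with the usual penalty and $p$ at most a small multiple of $n$, the debiased Lasso test controls size under exogenous stratification if and only if $m\log p=o(\sqrt n)$. When strata may depend on the outcome, it does so if and only if, in addition, $p^2/n\to0$. For arbitrary procedures, some parameter function with a Lipschitz gradient requires confidence intervals of length at least of order $\min\{m\log(ep/m)/n,1\}$. A new correction reaches the resulting boundary. It gives root-$n$ intervals whenever $m\log(ep/m)=o(\sqrt n)$, under any stratification with many more than $\log^2n$ units per stratum, allowing $p>n$ and a dense inverse Hessian.

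**Keywords:** Survey weights, Endogenous stratification, Debiased Lasso, $C(\alpha)$ test, Logit, Minimax lower bound

## 1 Introduction

Surveys often oversample some groups, and the groups may be defined by the outcome under study. With a few regressors, weighting the likelihood corrects for either kind of stratification (Manski and Lerman, 1977; Wooldridge, 2001). This paper shows that the two kinds behave very differently once a Lasso estimate with many regressors is debiased.

Jasiak and Tuvaandorj (2023), hereafter JT, study debiased Lasso (DB) and $C(\alpha)$ tests of a smooth parameter function in a survey-weighted generalized linear model (GLM).[^1] As in Xia et al. (2023), they invert the whole sample Hessian, so its population inverse need not be sparse. With $p$ regressors and $m$ nonzero slopes, both papers require

$$p^2/n\to0,\qquad m\log p\,\sqrt{p/n}\to0. \tag{1.1}$$

We give three results on how far (1.1) can be improved, under regularity conditions like those of JT.

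First, we find necessary and sufficient conditions for the DB test to control size in logit models with $p\le c_0n$, where $c_0$ is a small constant. The factor $\sqrt p$ in (1.1) can always be removed, and what remains is necessary. The condition $p^2/n\to0$ is superfluous under exogenous stratification, but necessary when strata may depend on the outcome. In our counterexample the outcome is independent of all regressors and the Lasso returns the true parameter exactly. Yet the DB and $C(\alpha)$ tests reject with probability tending to one once $p^2/n\to\infty$.

Second, we prove a lower bound for all procedures. If $m\log(ep/m)/\sqrt n\to\infty$, then some parameter function in JT's class admits no root-$n$ confidence interval, even under simple random sampling.

Third, we construct root-$n$ intervals whenever $m\log(ep/m)=o(\sqrt n)$ and the strata are not too small. The construction allows outcome-dependent strata, $p>n$ and a dense inverse Hessian. The barrier at $p\asymp\sqrt n$ is therefore caused by inverting the sample Hessian, and the data impose no such barrier.

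Several strands of work are close to ours. Van de Geer et al. (2014) need only $m\log p=o(\sqrt n)$, but assume a sparse inverse Hessian. So do Bühlmann and van de Geer (2015) and Ning and Liu (2017), who allow misspecification. Javanmard and Montanari (2014), Guo et al. (2021) and Cai et al. (2023) avoid that assumption by using other corrections; see also Bradic et al. (2019). Their arguments use residuals with mean zero given the sampled regressors, which outcome-dependent sampling does not provide.

A barrier at $p\asymp\sqrt n$ is known for unpenalized estimators (Portnoy, 1988; Lin et al., 2024). Our bias term is the Hessian–score covariance in the expansion of Lin et al. (2024). Their curvature term is absent here because the starting point is sparse. Without sparsity, Lin et al. (2024) reach about $p=n^{2/3}$ by the jackknife, and Chang and Kuchibhotla (2026) reach nearly linear dimension for linear projection parameters.

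The lower bounds of Cai and Guo (2017) and Cai et al. (2023) concern one coefficient and need $p$ to exceed $m^2$. They do not locate the boundary when $p<n$, which is JT's regime. Ours adapts the bump-function construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021) to a sparse logit model.

Section 2 describes the model. Section 3 states the growth conditions, the lower bound and the new procedure. Section 4 gives the two logit counterexamples, and Section 5 concludes. Proofs are in the appendices.

[^1]: All references to JT are to the April 2023 version. The November 2026 revision concentrates on selective inference, which we do not study.

**Notations and terminology.** For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For matrices, $\|\cdot\|_2$ is the spectral norm. For $u\in\mathbb R^n$, let $\|u\|_{n,k}=(n^{-1}\sum_i|u_i|^k)^{1/k}$. The sub-Gaussian norm is $\|U\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\mathrm E|U|^k)^{1/k}$; for a vector, take the supremum over unit linear combinations. We write $\Lambda$ for the logistic CDF, $z_\zeta$ for the $1-\zeta/2$ standard normal quantile, and "wpa1" for "with probability approaching one". The positive constants $c,C$ do not depend on $n,p,m$ and may change between lines.

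## 2 Model

Let $P$ be the population law of $(y,x)$, where $x\in\mathbb R^{p+1}$ includes a constant, and write $P[f]$ for a population mean. Given $x$, the outcome has density proportional to $\exp\{yx'\theta_0-a(x'\theta_0)\}$ with respect to a fixed nondegenerate measure with bounded support. Hence $\ddot a>0$, and the first four derivatives of $a$ are bounded on $\mathbb R$, being cumulants of a bounded variable. The logit model has $\dot a=\Lambda$. Write $\theta=(\alpha,\beta')'$, where $\alpha$ is the intercept.

**Example 1** (Standard stratified sampling). The values of $(y,x)$ are partitioned into strata with known population frequencies $q_j$. From stratum $j$ we draw a fixed number $n_j$ of units, all draws being independent. With $n=\sum_jn_j$, these units receive weight $w_i=nq_j/n_j$. Thus

$$\mathrm E\Big[n^{-1}\sum_iw_if(y_i,x_i)\Big]=P[f]. \tag{2.1}$$

**Example 2** (Exogenous stratification). This is the special case in which the strata depend on $x$ alone, so that every sampled unit follows the GLM. It includes simple random sampling.

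Let $X$ be the matrix with rows $x_i'$. The weighted log-likelihood, score, negative Hessian and information matrix are

$$L(\theta)=n^{-1}\sum_iw_i\{y_ix_i'\theta-a(x_i'\theta)\},\qquad S(\theta)=n^{-1}\sum_iw_ix_i\{y_i-\dot a(x_i'\theta)\},$$

$$\hat H(\theta)=n^{-1}\sum_iw_i\ddot a(x_i'\theta)x_ix_i',\qquad \hat I(\theta)=n^{-1}\sum_iw_i^2\{y_i-\dot a(x_i'\theta)\}^2x_ix_i'.$$

Put $H(\theta)=\mathrm E\hat H(\theta)$, $H=H(\theta_0)$, $\hat H_0=\hat H(\theta_0)$, $S=S(\theta_0)$ and $\varepsilon_i=y_i-\dot a(x_i'\theta_0)$. By (2.1), $\mathrm ES=0$. The survey-weighted Lasso $\hat\theta$ minimizes $-L(\theta)+\lambda\|\beta\|_1$.

To test $\rho(\theta_0)=\rho_0$ for a known scalar function $\rho$ with gradient $\dot\rho$, define

$$\hat v(\theta)=\hat H(\theta)^{-1}\dot\rho(\theta),\quad \hat\sigma(\theta)^2=\hat v(\theta)'\hat I(\theta)\hat v(\theta),\quad t(\theta)=\frac{\sqrt n\{\rho(\theta)+\hat v(\theta)'S(\theta)-\rho_0\}}{\hat\sigma(\theta)}. \tag{2.2}$$

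JT's DB test of level $\zeta$ rejects when $|t(\hat\theta)|>z_\zeta$. Their $C(\alpha)$ statistic is $t(\tilde\theta^*)^2$, where $\tilde\theta^*$ is an auxiliary estimator with $\rho(\tilde\theta^*)=\rho_0$.

## 3 Post-Lasso inference

The population, the design and $\rho$ may change with $n$. Our asymptotic results hold along every sequence satisfying the next assumption, and are therefore uniform.

**Assumption 1.** We have $p\to\infty$ and $1\le m\le p$, and $\theta_0$ has at most $m$ nonzero slopes. For a fixed $K\ge1$:

(a) $\|x_i\|_{\psi_2}\le K$ and $K^{-1}\le w_i\le K$, and almost surely $\|x_i\|_\infty\le K$ and $|x_i'\theta_0|\le K$.

(b) $\lambda_{\min}(P[xx'])\ge K^{-1}$.

(c) $K^{-1}\le\|\dot\rho(\theta_0)\|\le K$, and $\dot\rho$ is $K$-Lipschitz on the ball of radius $K^{-1}$ around $\theta_0$.

These are in substance the regularity conditions of JT's Propositions 3.6 and 3.7, without (1.1). Throughout,

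$$\lambda=C_\lambda\sqrt{\log p/n},\qquad r_n=\sqrt{m\log p/n},$$

where $C_\lambda\ge C_0$ is fixed. The large constant $C_0$ and the small constant $c_0$ below depend only on $K$ and $a$.

### 3.1 Debiased Lasso and $C(\alpha)$ inference

Call a test *valid* for a class of designs if its null rejection probability has limit superior at most $\zeta$ along every sequence in that class satisfying Assumption 1. We allow conservative tests because $\hat I$ can overstate the variance of the score in Example 1 (Wooldridge, 2001).

**Proposition 3.1** (Necessary and sufficient growth conditions). *Consider the logit model with $K\ge6$, $\zeta\in(0,1)$ and $p\le c_0n$.*

*(a) The DB test is valid for exogenous stratification if and only if $m\log p=o(\sqrt n)$.*

*(b) The DB test is valid for standard stratified sampling if and only if $m\log p=o(\sqrt n)$ and $p^2/n\to0$.*

*Both equivalences also hold for the $C(\alpha)$ test that one slope is zero, when $\tilde\theta^*$ is the Lasso estimate with that slope set to zero.*

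The proof is in Appendix A.4. Necessity comes from the examples of Section 4. Sufficiency comes from the next result, which covers every GLM of Section 2.

**Proposition 3.2** (Null distribution). *Let Assumption 1 hold with $m\log p=o(\sqrt n)$ and $\rho(\theta_0)=\rho_0$. Let $\check\theta$ be any estimator with $\|\check\theta-\theta_0\|=O_p(r_n)$.*

*(a) If the stratification is exogenous, $p\le c_0n$ and $\|\check\theta-\theta_0\|_1=O_p(\sqrt m\,r_n)$, then $t(\check\theta)\to_dN(0,1)$.*

*(b) Let the stratification be arbitrary and $p=O(\sqrt n)$. Put $v=H^{-1}\dot\rho(\theta_0)$ and $\sigma_n^2=v'\mathrm E[\hat I(\theta_0)]v$. Then*

$$t(\check\theta)=Z_n-\sqrt n\,B_n/\sigma_n+o_p(1),\qquad B_n=n^{-1}P\big[\operatorname{Cov}(w,y\mid x)\,\ddot a(x'\theta_0)\,(x'H^{-1}x)\,x'v\big], \tag{3.1}$$

*where $w$ is the weight of a unit's stratum and $Z_n=\sqrt n\,v'S/\sigma_n$. Every subsequential limit of $Z_n$ is centered normal with variance at most one. Also, $\sigma_n\ge c$ and $|B_n|\le Cp/n$.*

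The proof is in Appendix A.1. The Lasso has both required rates by Lemma B.3, and no sample splitting is used.

With equal weights, part (a) weakens the conditions of Xia et al. (2023) for bounded outcomes, without changing their estimator. It also agrees with JT's Table 2, where the 5% DB test has size between 4.0% and 4.6% at $p/n=0.5$. We do not claim, however, that $c_0$ is as large as $0.5$.

Part (b) identifies the obstruction. A weight that depends on $y_i$ enters both the Hessian and the score. Their covariance is then multiplied by $x'H^{-1}x$, which is of order $p$ on average.

### 3.2 A lower bound for all procedures

**Proposition 3.3** (Minimax lower bound). *Let $\zeta\in(0,1/2)$, $p\ge4$ and $1\le m\le p$, and consider a simple random sample of size $n$. There are a function $\rho$ and finitely many logit models with at most $m$ nonzero slopes, satisfying Assumption 1(a)–(c) with $K=6$, for which the following holds. If an interval covers $\rho(\theta_0)$ with probability at least $1-\zeta$ in each model, then in one of them its length is at least*

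$$c\,(1-2\zeta)^2\min\Big\{\frac{m\log(ep/m)}n,\,1\Big\}$$

*with probability at least $1/2-\zeta$. The constant $c>0$ is absolute.*

The proof is in Appendix A.5. The function $\rho$ is known to the analyst, and is chosen to be least favorable within JT's class. Particular functions may be easier.

### 3.3 Attaining the boundary

We replace $\hat H^{-1}\dot\rho$ by a vector that approximately solves the *population* equation $Hv=\dot\rho$ in the maximum norm. This is possible even when $H^{-1}\dot\rho$ is dense and $p>n$.

Suppose that $\min_jn_j/\log^2n\to\infty$, and let $T=\lceil C_T\log n\rceil$. Form disjoint subsamples $\mathcal S_0,\mathcal S_1,\dots,\mathcal S_T,\mathcal S_*$. From stratum $j$, assign $\lfloor n_j/3\rfloor$ units to each of $\mathcal S_0$ and $\mathcal S_*$, and $\lfloor n_j/(6l^2)\rfloor$ units to $\mathcal S_l$ for $1\le l\le T$. Treat each subsample as a stratified sample with its own weights. A subscript $l\ge1$ or $*$ indicates the subsample used.

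Compute a pilot $\check\theta$ from $\mathcal S_0$. Let $\operatorname{soft}(u;\mu)$ have coordinates $\operatorname{sign}(u_k)(|u_k|-\mu)_+$. Starting from $b_1=\dot\rho(\check\theta)$, set

$$b_{l+1}=\operatorname{soft}\big(b_l-\gamma\hat H_l(\check\theta)b_l;\ \mu_l\big),\qquad \mu_l=C_\mu l^2\|b_l\|\sqrt{\log p/n},\qquad \bar v=\gamma\sum_{l=1}^Tb_l. \tag{3.2}$$

Here $\gamma=(2K^2\sup\ddot a)^{-1}$, and $C_T,C_\mu$ are large constants depending only on $K$ and $a$.

Without thresholding, (3.2) is a Neumann series with fresh data in each factor, as in Agarwal et al. (2017). The iteration of Daubechies et al. (2004) thresholds the solution, whereas (3.2) thresholds the residual. This keeps the residual contracting in every dimension.

**Lemma 3.4** (Approximate inversion without sparsity). *Let Assumption 1 hold, $\min_jn_j/\log^2n\to\infty$ and $\|\check\theta-\theta_0\|=o_p(1)$. Then, wpa1,*

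$$\|\bar v\|\le C,\qquad \|H(\check\theta)\bar v-\dot\rho(\check\theta)\|_\infty\le C\sqrt{\log p/n}.$$

The proof is in Appendix A.6. Fix any $\sigma_*>0$, let $n_*=|\mathcal S_*|$, and define

$$\bar\rho=\rho(\check\theta)+\bar v'S_*(\check\theta),\qquad \bar\sigma^2=\bar v'\hat I_*(\check\theta)\bar v,\qquad \mathrm{CI}=\big[\bar\rho\pm z_\zeta\max(\bar\sigma,\sigma_*)/\sqrt{n_*}\big].$$

**Proposition 3.5** (Root-$n$ intervals under arbitrary stratification). *Let Assumption 1 hold and $\min_jn_j/\log^2n\to\infty$. Suppose that either*

*(a) $m\log p=o(\sqrt n)$ and the pilot is the Lasso; or*

*(b) $p\le n^{2/3}$ and $m\log(ep/m)=o(\sqrt n)$, the pilot maximizes the weighted likelihood over vectors with at most $m$ nonzero slopes, and every $\mu_l$ is replaced by zero.*

*Then $\liminf_n\Pr(\rho(\theta_0)\in\mathrm{CI})\ge1-\zeta$, and $\mathrm{CI}$ has length $O_p(n^{-1/2})$.*

The proof is in Appendix A.7. It uses the GLM only through $P[x\{y-\dot a(x'\theta_0)\}]=0$, so it also covers a sparse pseudo-true parameter. The procedure needs the stratum labels and frequencies, but not the rule that defines the strata.

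The two cases cover every sequence with $m\log(ep/m)=o(\sqrt n)$. Indeed, if $p>n^{2/3}$, then eventually $m\le\sqrt n\le p^{3/4}$, so $\log p\le4\log(p/m)$ and (a) applies. Together with Proposition 3.3, this places the boundary for root-$n$ inference on JT's class of functions at $m\log(ep/m)\asymp\sqrt n$.

## 4 Survey logit

Both counterexamples use the regressors

$$x=(1,\ d,\ d\xi')',\qquad d\sim\text{Bernoulli}(1/2),\qquad \xi\sim\text{Uniform}\{-1,1\}^{p-1}, \tag{4.1}$$

with $d$ and $\xi$ independent. One may think of $\xi$ as answers to questions put only to respondents with $d=1$.

We test the true hypothesis that the coefficient of $d$ is zero. In both examples the Lasso sets this coefficient to zero wpa1, so the $C(\alpha)$ statistic of Proposition 3.1 equals $t(\hat\theta)^2$. By JT's Lemma 4.1, this is also their statistic for a zero average marginal effect of $d$.

### 4.1 Choice-based sampling

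**Proposition 4.1** (Necessity of $p^2/n\to0$). *Fix $q,\pi\in(0,1)$ with $q\ne\pi$. Let $y$ be independent of $x$ in (4.1), with $P(y=1)=q$. Stratify on $y$, and let the sample share of $y=1$ tend to $\pi$. Take $K$ large enough for Assumption 1. Then $\hat\theta=\theta_0$ wpa1, and:*

*(a) If $p/\sqrt n\to\kappa<\infty$, then*

$$t(\hat\theta)\to_dN\Big(\frac{\kappa(\pi-q)}{\sqrt{\pi(1-\pi)}},\ 1\Big).$$

*(b) If $p/\sqrt n\to\infty$ and $p\le c_1n$, where $c_1>0$ depends on $(q,\pi)$, then $|t(\hat\theta)|\to_p\infty$. Moreover, the DB estimate of the zero coefficient exceeds $cp/n$ in absolute value wpa1.*

The proof is in Appendix A.2. The two weights may be arbitrarily close to each other. When $p\asymp n$, debiasing turns an exactly correct estimate into an inconsistent one.

As an illustration, take a balanced sample of an outcome with prevalence 10%, and $p=2\sqrt n$. The limiting mean is $1.6$, so the nominal 5% test has limiting size 36%.

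### 4.2 Many weak coefficients

**Proposition 4.2** (Necessity of $m\log p=o(\sqrt n)$). *Take a simple random sample from the logit model with regressors (4.1) and*

$$x'\theta_0=1+\sqrt{\log p/n}\;d\sum_{l=1}^s\xi_l.$$

*Suppose that $s\log p/\sqrt n\to\kappa\in(0,\infty)$ and $s<p\le c_1n$, for a small absolute $c_1$. Then all Lasso slopes are zero wpa1, and for an absolute $c>0$,*

$$\liminf_n\Pr(|t(\hat\theta)|>z_\zeta)\ge\Pr(|N(c\kappa,1)|>z_\zeta)>\zeta.$$

The proof is in Appendix A.3. One Newton step removes the linear effect of the omitted coefficients, but leaves their quadratic effect.

## 5 Conclusion

For logit models with $p\le c_0n$, the sharp form of JT's sparsity condition is $m\log p=o(\sqrt n)$. Their dimension condition can be dropped under exogenous stratification, and cannot be weakened when strata may depend on the outcome. A different correction removes it and reaches the boundary $m\log(ep/m)\asymp\sqrt n$, which no procedure can pass for the whole class of parameter functions.

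The new interval uses sample splitting and tuning constants that depend on $K$. We have not studied its efficiency or its finite-sample performance, and our result for it does not cover very small strata.

## A Proofs

We use three standard facts from Vershynin (2018).

**(F1)** If $U_i$ are independent with $\|U_i\|_{\psi_2}\le M$, then $\|\sum_ic_i(U_i-\mathrm EU_i)\|_{\psi_2}\le CM(\sum_ic_i^2)^{1/2}$. If $\|U\|_{\psi_2}\le M$, then $\Pr(|U|>z)\le2e^{-cz^2/M^2}$ (Sections 2.5–2.6).

**(F2)** If $U_i\in\mathbb R^k$ are independent with $\|U_i\|_{\psi_2}\le M$ and $k+z\le n$, then, with probability at least $1-2e^{-z}$,

$$\Big\|n^{-1}\sum_{i=1}^n(U_iU_i'-\mathrm EU_iU_i')\Big\|_2\le CM^2\sqrt{(k+z)/n}.$$

This is Bernstein's inequality on a $1/4$-net, as in the proof of Theorem 4.6.1 or of JT's Lemma 3.4. We always take $z=p$.

**(F3)** For $\mathcal D\subset\mathbb R^k$, let $W(\mathcal D)=\mathrm E\sup_{f\in\mathcal D}g'f$ with $g\sim N(0,I_k)$. If a centered process satisfies $\|U_f-U_{\tilde f}\|_{\psi_2}\le M\|f-\tilde f\|$, then $\mathrm E\sup_{\mathcal D}U_f\le CM\,W(\mathcal D)$. This is Talagrand's comparison inequality (Corollary 8.6.3).

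### A.1 Proposition 3.2

Write $\delta=\check\theta-\theta_0$, $\check v=\hat v(\check\theta)$, $\hat v=\hat v(\theta_0)$, $\Delta=\hat H(\check\theta)-\hat H_0$ and $D(\delta)=\dot\rho(\theta_0+\delta)-\dot\rho(\theta_0)$. We work on the event $\mathcal E$ of Lemma B.2. On it, $\|n^{-1}X'z\|\le C\|z\|_{n,2}$ for all $z\in\mathbb R^n$. Since $\ddot a$ is Lipschitz, this gives

$$\|\Delta f\|\le C\|X\delta\|_{n,4}\|Xf\|_{n,4}\quad\text{for all }f. \tag{A.1}$$

Lemma B.2 also gives $\|X\hat v\|_{n,4}=O_p(1)$.

**Step 1: Preliminary rates.** We claim that

$$\|X\delta\|_{n,4}=O_p(r_n),\qquad\|\Delta\|_2=o_p(1). \tag{A.2}$$

In case (a), let $\mathcal D=\{f:\|f\|\le1,\ \|f\|_1\le\sqrt m\}$. Then $W(\mathcal D)\le C\sqrt{m\log p}=o(n^{1/4})$. For a large constant $M$, we have $\delta\in Mr_n\mathcal D$ with probability arbitrarily close to one. Lemma B.1 gives the first claim. The second follows from $\|\Delta\|_2\le C\|X\delta\|_\infty\le C\|\delta\|_1=o_p(1)$.

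In case (b), Lemma B.1 applied to the unit ball gives $\sup_{\|f\|\le1}\|Xf\|_{n,4}=O_p(1)$. Both claims follow, the second by (A.1).

By definition,

$$(\hat H_0+\Delta)(\check v-\hat v)=D(\delta)-\Delta\hat v. \tag{A.3}$$

Hence $\|\check v-\hat v\|=O_p(r_n)$. Next, $\hat\sigma(\theta)$ is the $\|\cdot\|_{n,2}$ norm of the vector with entries $w_i\{y_i-\dot a(x_i'\theta)\}x_i'\hat v(\theta)$. Therefore

$$|\hat\sigma(\check\theta)-\hat\sigma(\theta_0)|\le C\|\check v-\hat v\|+C\|X\delta\|_{n,4}\|X\hat v\|_{n,4}=o_p(1). \tag{A.4}$$

Taylor's theorem gives $S(\check\theta)=S-\hat H(\check\theta)\delta+n^{-1}X'z$ with $|z_i|\le C(x_i'\delta)^2$. The last term has norm at most $C\|X\delta\|_{n,4}^2$. Also, $|\rho(\check\theta)-\rho_0-\dot\rho(\check\theta)'\delta|\le K\|\delta\|^2$ wpa1. Thus

$$\rho(\check\theta)+\check v'S(\check\theta)-\rho_0=\check v'S+O_p(r_n^2), \tag{A.5}$$

and $r_n^2=o(n^{-1/2})$ by assumption.

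**Step 2: $(\check v-\hat v)'S=o_p(n^{-1/2})$.** In case (b), $\mathrm E\|S\|^2\le Cp/n$, so $\|S\|=O_p(n^{-1/4})$. The claim follows from the Cauchy–Schwarz inequality.

In case (a), put $u=\hat H_0^{-1}S$. Given $X$, the $\varepsilon_i$ are independent, bounded and centered. By (F1), $u$ is conditionally centered with sub-Gaussian norm at most $Cn^{-1/2}$. Since $\|x_i\|^2\le Cp$, we get $\|Xu\|_{n,4}=O_p(1)$. Multiplying (A.3) by $u$ gives

$$(\check v-\hat v)'S=D(\delta)'u-\hat v'\Delta u-(\check v-\hat v)'\Delta u.$$

The third term is $O_p(r_n^2)$ by (A.1) and (A.2).

For the first term, the process $f\mapsto D(f)'u$ vanishes at zero. Its increments have conditional sub-Gaussian norm at most $Cn^{-1/2}\|f-\tilde f\|$. Applying (F3) to this process and to its negative yields

$$\mathrm E\Big[\sup_{f\in Mr_n\mathcal D}|D(f)'u|\ \Big|\ X\Big]\le CMr_n\sqrt{m\log p/n}=CMr_n^2.$$

For the second term, let $G=n^{-1}\sum_iw_ia^{(3)}(x_i'\theta_0)(x_i'\hat v)x_ix_i'$. Taylor's theorem and Hölder's inequality give

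$$|\hat v'\Delta u-\delta'Gu|\le C\|X\delta\|_{n,4}^2\|X\hat v\|_{n,4}\|Xu\|_{n,4}=O_p(r_n^2).$$

The matrix $G$ depends only on $X$. Each of its rows has norm at most $C\|X\hat v\|_{n,2}\le C$, because the entries of $X$ are bounded. A union bound gives $\|Gu\|_\infty=O_p(\sqrt{\log p/n})$. Hence $|\delta'Gu|\le\|\delta\|_1\|Gu\|_\infty=O_p(r_n^2)$.

By (A.4), (A.5) and Step 2, it remains to study $\sqrt n\,\hat v'S/\hat\sigma(\theta_0)$.

**Step 3: Case (a).** Given $X$, the variable $\sqrt n\,\hat v'S$ is a sum of independent centered terms with total variance

$$s_n^2=n^{-1}\sum_iw_i^2\ddot a(x_i'\theta_0)(x_i'\hat v)^2\in[c,C].$$

Its fourth-moment Lyapunov ratio is at most $Cn^{-1}\|X\hat v\|_{n,4}^4=o_p(1)$. The same quantity bounds the conditional variance of $\hat\sigma(\theta_0)^2$, whose conditional mean is $s_n^2$. Lyapunov's theorem proves (a).

**Step 4: Case (b).** Since $\|\hat H_0-H\|_2=O_p(n^{-1/4})$,

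$$\hat v'S=v'S-v'(\hat H_0-H)H^{-1}S+O_p(n^{-3/4}).$$

Let $f_i=w_i\ddot a(x_i'\theta_0)(x_i'v)H^{-1}x_i$ and $s_i=w_i\varepsilon_ix_i$, and let bars denote centering. Then

$$v'(\hat H_0-H)H^{-1}S=n^{-2}\sum_{i,l}\bar f_i'\bar s_l.$$

The matrices $\mathrm Ef_if_i'$ and $\mathrm Es_is_i'$ have bounded spectral norms. In particular, $\|\mathrm Ef_i\|$ and $\|\mathrm Es_i\|$ are bounded.

The terms with $i\ne l$ are centered, and terms with different unordered index pairs are uncorrelated. Since $\mathrm E(\bar f_i'\bar s_l)^2\le Cp$, their contribution has variance at most $Cp/n^2$. The contribution of the terms with $i=l$ has variance at most $Cp^2/n^3$. By (2.1), its mean is

$$n^{-2}\sum_i\mathrm E[f_i's_i]+O(n^{-1})=B_n+O(n^{-1}).$$

Thus $\hat v'S=v'S-B_n+o_p(n^{-1/2})$.

Since $\|\hat v-v\|=o_p(1)$, Chebyshev's inequality gives $\hat\sigma(\theta_0)=\sigma_n+o_p(1)$. Moreover, $\sigma_n^2\ge K^{-1}v'Hv\ge c$ and $\operatorname{Var}(\sqrt n\,v'S)\le\sigma_n^2$. The variables $v's_i$ have bounded fourth moments, so Lyapunov's theorem gives the claim about $Z_n$. Finally, $x'H^{-1}x\le Cp$ gives $|B_n|\le Cp/n$. ∎

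### A.2 Proposition 4.1

Let $k=p-1$ and $h=q(1-q)$, and let $\pi_n$ be the sample share of $y=1$. The weights are $w^{(1)}=q/\pi_n$ and $w^{(0)}=(1-q)/(1-\pi_n)$. Their difference is

$$\eta_n=w^{(1)}-w^{(0)}=\frac{q-\pi_n}{\pi_n(1-\pi_n)}.$$

The residuals $\varepsilon_i=y_i-q$ are nonrandom, and

$$\sum_iw_i\varepsilon_i=0,\qquad n^{-1}\sum_iw_i^2\varepsilon_i=h\eta_n,\qquad n^{-1}\sum_iw_i^2\varepsilon_i^2=\frac{h^2}{\pi_n(1-\pi_n)}.$$

Thus the intercept coordinate of $S$ is zero. By (F1), $\|S\|_\infty\le\lambda/2$ wpa1, so $\theta_0$ satisfies the Lasso optimality conditions. The objective is strictly convex on $\mathcal E$. Hence $\hat\theta=\theta_0$ wpa1.

**(a)** Direct calculation gives $x'v=(4d-2)/h$ and $x'H^{-1}x=(2+2kd)/h$. Therefore

$$B_n=2k\eta_n/n,\qquad\sigma_n^2=4/\{\pi_n(1-\pi_n)\}.$$

Each summand of $v'S$ is centered, so $Z_n\to_dN(0,1)$. Apply Proposition 3.2(b) with $m=1$.

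**(b)** At $\theta_0$, the DB estimate is $h^{-1}$ times the coefficient of $d$ in the weighted least squares regression of $\varepsilon_i$ on $x_i$. That coefficient is $g_1-g_0$, where $g_j$ is the fitted intercept in the group $d=j$. The intercept $g_0$ is a weighted mean, and it is $O_p(n^{-1/2})$.

Let $\Pi$ project onto the column space of the $n\times k$ matrix with rows $\sqrt{w_i}\,d_i\xi_i'$. Partialling out these columns gives

$$g_1=\frac{\sum_id_iw_i\varepsilon_i-\sum_{i,l}\sqrt{w_iw_l}\,\Pi_{il}\varepsilon_l}{\sum_id_iw_i-\sum_{i,l}\sqrt{w_iw_l}\,\Pi_{il}}. \tag{A.6}$$

The first sums in the numerator and denominator are $O_p(\sqrt n)$ and $n/2+O_p(\sqrt n)$, respectively.

Multiplying each $\xi_i$ by an independent random sign preserves the law of the data. It multiplies $\Pi_{il}$ by the product of the $i$th and $l$th signs. Hence the off-diagonal part of each double sum has second moment at most $C\,\mathrm E\sum_{i,l}\Pi_{il}^2\le Ck$. The diagonal part in the denominator is $O(p)$.

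For the diagonal part in the numerator, put $A_j=n^{-1}\sum_{i:y_i=j}w_id_i\xi_i\xi_i'$. Then $\mathrm EA_1=qI_k/2$ and $\mathrm EA_0=(1-q)I_k/2$. By (F2), wpa1,

$$\sum_{i:y_i=1}\Pi_{ii}=\operatorname{tr}\{(A_0+A_1)^{-1}A_1\}=k\{q+O(\sqrt{p/n})\}.$$

The same holds for $y_i=0$, with $1-q$ in place of $q$. Consequently $\sum_iw_i\varepsilon_i\Pi_{ii}=k\{h\eta_n+O(\sqrt{p/n})\}$. Substitution in (A.6) yields

$$h^{-1}(g_1-g_0)=-\frac{2k}n\{\eta_n+O(\sqrt{p/n})\}+O_p(n^{-1/2}).$$

The constant in $O(\cdot)$ depends only on $(q,\pi)$, and $\eta_n$ has a nonzero limit. For small $c_1$, the absolute value therefore exceeds $cp/n$ wpa1. Since $\hat\sigma(\theta_0)\le C$ on $\mathcal E$, we get $|t(\hat\theta)|\to_p\infty$. ∎

### A.3 Proposition 4.2

Put $\tau=\sqrt{\log p/n}$ and $\nu^2=s\tau^2$, so that $\sqrt n\,\nu^2\to\kappa$. Let $z_i=\tau d_i\sum_{l\le s}\xi_{il}$ and $\mu_i=\Lambda(1+z_i)$. Then $\max_i|z_i|\le s\tau\to0$.

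We have $\operatorname{Cov}(d,y)=O(\nu^2)=o(\tau)$ and $|\operatorname{Cov}(d\xi_l,y)|\le\tau$ for every $l$. By (F1), all sample covariances between $y$ and a regressor are at most $C\tau$ in absolute value wpa1. These covariances are the slope scores at $(\Lambda^{-1}(\bar y),0')'$. For large $C_0$, that point is therefore the unique Lasso solution wpa1.

Let $\mathbf e_2$ select the coefficient of $d$, and set $\ell_i=x_i'(X'X/n)^{-1}\mathbf e_2$. Then $n^{-1}\sum_i\ell_ix_i=\mathbf e_2$, and

$$t(\hat\theta)=\frac{n^{-1/2}\sum_i\ell_iy_i}{\{n^{-1}\sum_i\ell_i^2(y_i-\bar y)^2\}^{1/2}}.$$

Apply Lemma B.2 at the parameter value zero, where the Hessian is $X'X/(4n)$. With $\ell_i^0=4d_i-2$, it gives $\|\ell\|_{n,4}=O_p(1)$ and, wpa1, $\|\ell-\ell^0\|_{n,2}\le C\sqrt{p/n}$.

Since $\sum_i\ell_i=\sum_i\ell_iz_i=0$, Taylor's theorem yields

$$n^{-1}\sum_i\ell_i\mu_i=\tfrac12\Lambda''(1)\,n^{-1}\sum_i\ell_iz_i^2+O_p(\nu^3).$$

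The variables $z_i/\nu$ are uniformly sub-Gaussian. Hence $n^{-1}\sum_i\ell_i^0z_i^2=\nu^2\{1+o_p(1)\}$ and, wpa1, $n^{-1}\sum_iz_i^4\le4\nu^4$. For small $c_1$, the Cauchy–Schwarz inequality places $n^{-1}\sum_i\ell_iz_i^2$ in $[\nu^2/2,2\nu^2]$ wpa1.

Let $s_n^2=n^{-1}\sum_i\ell_i^2\mu_i(1-\mu_i)$, which lies in $[c,C]$ wpa1. As in Step 3 of Appendix A.1, $n^{-1/2}\sum_i\ell_i(y_i-\mu_i)/s_n$ is asymptotically standard normal given $X$. The denominator of $t(\hat\theta)$ is $s_n+o_p(1)$, because $\max_i|\mu_i-\bar y|=o_p(1)$.

Thus, up to $o_p(1)$, the statistic is this normal term plus a bounded shift that depends only on $X$. Since $\Lambda''(1)\ne0$, the shift is at least $c\kappa$ in absolute value wpa1. The result follows. ∎

### A.4 Proposition 3.1

Sufficiency follows from Lemma B.3(a) and Proposition 3.2. For the $C(\alpha)$ test, replacing one coordinate by its true value cannot increase either estimation error.

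For necessity, take $(q,\pi)=(1/2,2/3)$ in Proposition 4.1, and choose $c_0$ below both constants $c_1$ of Section 4. The regressors (4.1) have sub-Gaussian norm at most $\sqrt3$, and $\lambda_{\min}(P[xx'])=(3-\sqrt5)/4>1/6$. Both examples therefore satisfy Assumption 1 with $K=6$ for large $n$.

Suppose that $m\log p/\sqrt n\ge2\kappa>0$ along a subsequence. Proposition 4.2 with $s=\lfloor\kappa\sqrt n/\log p\rfloor\le m/2$ then contradicts validity in both classes of designs.

Suppose instead that $p^2/n\not\to0$. Pass to a subsequence on which $p/\sqrt n$ has a limit in $(0,\infty]$. Proposition 4.1 contradicts validity for standard stratified sampling. ∎

### A.5 Proposition 3.3

**Step 1: The models.** Let $s=\min(m,\lfloor p/4\rfloor)$. By Massart (2007, Lemma 4.10), there are at least $\exp\{0.233\,s\log(p/s)\}$ vectors in $\{0,1\}^p$ with $s$ ones and pairwise Hamming distance above $s/2$. Index $2^N$ of them as $\chi_\omega$, $\omega\in\{0,1\}^N$, where $N\ge c\,m\log(ep/m)$. Put

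$$c_2=(1-2\zeta)^2/24,\qquad\nu^2=c_2\min(N/n,1),\qquad\theta^\omega=(0,\ \nu\chi_\omega'/\sqrt s)'.$$

These parameters have norm $\nu$ and pairwise distance at least $\nu/\sqrt2$.

Let $Q$ make $y$ a fair coin, independent of $x=(1,\xi')'$ with $\xi$ uniform on $\{-1,1\}^p$. Under $P_\omega$, draw $x$ from $Q$ conditioned on $|x'\theta^\omega|\le1$, and draw $y$ from the logit model with parameter $\theta^\omega$.

By Chebyshev's inequality, conditioning removes mass at most $\nu^2\le1/24$. Hence $\|x\|_{\psi_2}\le2$. For a unit vector $f$, we have $Q[(x'f)^2]=1$ and $Q[(x'f)^4]\le3$. Thus $P_\omega[(x'f)^2]\ge1-\sqrt3\,\nu\ge1/2$, and Assumption 1(a)–(b) holds. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_\omega\|Q)\le-\log(1-\nu^2)+P_\omega[(x'\theta^\omega)^2]/8\le3\nu^2.$$

**Step 2: A bit that cannot be learned.** Draw $\omega$ uniformly, and let $\mathrm I$ denote mutual information. The bits are independent, so

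$$\sum_{l=1}^N\mathrm I(\omega_l;\text{data})\le\mathrm I(\omega;\text{data})\le3n\nu^2.$$

Some $l$ therefore has $\mathrm I(\omega_l;\text{data})\le3c_2$. Let $\bar P_j$ be the law of the data given $\omega_l=j$. Pinsker's inequality bounds the total variation distance between $\bar P_0$ and $\bar P_1$ by $\sqrt{6c_2}=1/2-\zeta$.

**Step 3: The function.** Put $R=\nu/3$ and

$$\phi(u)=\frac{R^2}4\Big(1-\frac{\|u\|^2}{R^2}\Big)_+^2,\qquad\rho(\theta)=\alpha+\sum_{\omega:\,\omega_l=1}\phi(\theta-\theta^\omega).$$

The bumps have disjoint supports. The gradient $\nabla\phi(u)=-(1-\|u\|^2/R^2)_+u$ is $2$-Lipschitz and has norm at most $R$. Hence $\dot\rho$ is $2$-Lipschitz and $1/2\le\|\dot\rho\|\le3/2$. Also, $\rho(\theta^\omega)=\omega_l\nu^2/36$.

Under $\bar P_0$, the interval contains $0$ with probability at least $1-\zeta$. Under $\bar P_1$, it contains $\nu^2/36$ with probability at least $1-\zeta$, and so it does with probability at least $1/2$ under $\bar P_0$. It therefore contains both points with $\bar P_0$-probability at least $1/2-\zeta$. The same is true under some component of this mixture. ∎

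### A.6 Lemma 3.4

Write $\check H=H(\check\theta)$. Sub-Gaussianity gives $\|\check H-H\|_2\le C\|\check\theta-\theta_0\|$ and $\gamma\lambda_{\max}(\check H)\le1$. Thus, wpa1, $\|b_1\|\le2K$ and $\|I-\gamma\check H\|_2\le\varrho$, for a constant $\varrho\in[1/2,1)$. Condition on such a pilot, and choose $C_T$ so that $\varrho^T\le n^{-1/2}$.

The matrix $\hat H_l(\check\theta)$ has mean $\check H$ and is independent of $b_l$. It is a weighted average whose coefficients sum to one and are at most $12Kl^2/n$. By (F1), each coordinate of $\gamma\{\hat H_l(\check\theta)-\check H\}b_l$ has conditional sub-Gaussian norm at most $Cl\|b_l\|/\sqrt n$. For large $C_\mu$,

$$\|\gamma\{\hat H_l(\check\theta)-\check H\}b_l\|_\infty\le\mu_l\quad\text{for all }l\le T, \tag{A.7}$$

except with probability at most $\sum_{l\ge1}2(p+1)p^{-2l^2}\to0$.

For real numbers with $|\epsilon|\le\mu$, we have $|\operatorname{soft}(z+\epsilon;\mu)|\le|z|$ and $|\operatorname{soft}(z+\epsilon;\mu)-z|\le2\mu$. Put $\eta_l=b_{l+1}-(I-\gamma\check H)b_l$. On (A.7), these inequalities give

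$$\|b_{l+1}\|\le\varrho\|b_l\|,\qquad\|\eta_l\|_\infty\le2\mu_l.$$

The first bound gives $\|\bar v\|\le C$. Summing $\gamma\check Hb_l=b_l-b_{l+1}+\eta_l$ yields

$$\check H\bar v-b_1=-b_{T+1}+\sum_{l=1}^T\eta_l. \tag{A.8}$$

The maximum norm of the right side is at most $C\varrho^T+C\sqrt{\log p/n}\sum_{l\ge1}l^2\varrho^{l-1}\le C\sqrt{\log p/n}$. ∎

### A.7 Proposition 3.5

For large $n$, the subsamples $\mathcal S_0$ and $\mathcal S_*$ satisfy Assumption 1 with $2K$ in place of $K$. We take $C_0$ large enough for this value. Write $\delta=\check\theta-\theta_0$. Lemma B.3 gives $\|\delta\|^2=o_p(n^{-1/2})$ in both cases. We first show that

$$\|\bar v\|=O_p(1),\qquad\delta'(\check H\bar v-b_1)=o_p(n^{-1/2}). \tag{A.9}$$

In case (a), this follows from Lemma 3.4 and $\|\delta\|_1=O_p(m\sqrt{\log p/n})$.

In case (b), condition on the pilot as in Appendix A.6. Now $\eta_l=-\gamma\{\hat H_l(\check\theta)-\check H\}b_l$. Given the earlier subsamples, it is centered and its covariance matrix has spectral norm at most $Cl^2\|b_l\|^2/n$. Hence

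$$\mathrm E\|b_{l+1}\|^2\le(\varrho^2+CT^2p/n)\,\mathrm E\|b_l\|^2.$$

Since $T^3p/n\to0$, we get $\mathrm E\|b_l\|^2\le C\varrho^{2l}$ for $l\le T+1$. Thus $\|\bar v\|=O_p(1)$, and (A.8) gives $\delta'(\check H\bar v-b_1)=O_p(\|\delta\|/\sqrt n)$. This proves (A.9).

Now condition on all subsamples except $\mathcal S_*$. By (2.1) and Taylor's theorem, the conditional mean of $\bar\rho-\rho(\theta_0)$ is

$$\rho(\check\theta)-\rho(\theta_0)+\bar v'P[x\{\dot a(x'\theta_0)-\dot a(x'\check\theta)\}]=\delta'(b_1-\check H\bar v)+O_p(\|\delta\|^2)=o_p(n^{-1/2}).$$

On $\{\|\bar v\|\le M\}$, the variable $\bar v'S_*(\check\theta)$ averages independent terms with bounded fourth moments. Let $s_n^2$ be their average conditional variance. Since $\bar\sigma^2$ averages their squares, $\bar\sigma^2=O_p(1)$ and $\bar\sigma^2\ge s_n^2-o_p(1)$.

Center this average and divide it by $\max(s_n,\sigma_*)/\sqrt{n_*}$. By Lyapunov's theorem, every subsequential limit of its conditional law is centered normal with variance at most one. Letting $M\to\infty$ proves both claims. ∎

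## B Supplementary lemmas

**Lemma B.1** (Uniform fourth moments). *Under Assumption 1(a), every subset $\mathcal D$ of the unit ball satisfies*

$$\mathrm E\sup_{f\in\mathcal D}\|Xf\|_{n,4}\le C\{1+n^{-1/4}W(\mathcal D)\}.$$

*Proof.* We follow the proof of the sub-Gaussian Chevet inequality (Vershynin, 2018, Section 8.7). Since $|\mathrm Ex_i'f|\le K$, it suffices to treat $\bar X=X-\mathrm EX$. Let $\mathcal U$ be the unit $\ell_{4/3}$ ball of $\mathbb R^n$, which lies inside the Euclidean unit ball. Then $n^{1/4}\|\bar Xf\|_{n,4}=\sup_{u\in\mathcal U}u'\bar Xf$. By (F1),

$$\|u'\bar Xf-\tilde u'\bar X\tilde f\|_{\psi_2}\le C(\|u-\tilde u\|+\|f-\tilde f\|).$$

Apply (F3) on $\mathcal U\times\mathcal D$, using $W(\mathcal U)\le(3n)^{1/4}$. ∎

**Lemma B.2** (The sample Hessian). *Let Assumption 1 hold with $p\le c_0n$. There is an event $\mathcal E$, determined by $X$ and holding wpa1, on which $\|\hat H_0-H\|_2\le C\sqrt{p/n}$ and the eigenvalues of $\hat H_0$ and $X'X/n$ lie in $[c,C]$. For nonrandom $b$ of bounded norm, $\|X\hat H_0^{-1}b\|_{n,4}=O_p(1)$.*

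*Proof.* The numbers $h_i=w_i\ddot a(x_i'\theta_0)$ and the eigenvalues of $H$ lie in $[c,C]$. The first claim follows from (F2) when $c_0$ is small.

Let $\hat H_{-i}=\hat H_0-h_ix_ix_i'/n$. The removed term has norm at most $Cp/n$. After reducing $c_0$, we thus have $\lambda_{\min}(\hat H_{-i})\ge c$ for all $i$ on $\mathcal E$. The Sherman–Morrison formula gives $|x_i'\hat H_0^{-1}b|\le|x_i'\hat H_{-i}^{-1}b|$. Since $\hat H_{-i}$ is independent of $x_i$,

$$\mathrm E[1_{\mathcal E}(x_i'\hat H_0^{-1}b)^4]\le\mathrm E[1\{\lambda_{\min}(\hat H_{-i})\ge c\}(x_i'\hat H_{-i}^{-1}b)^4]\le C.$$

Average over $i$ and apply Markov's inequality. ∎

The last lemma contains standard rates. We include the proof to show that it needs neither (1.1) nor exogeneity.

**Lemma B.3** (Initial estimators). *Let Assumption 1 hold.*

*(a) If $m\log p=o(\sqrt n)$, the Lasso satisfies $\|\hat\theta-\theta_0\|=O_p(r_n)$ and $\|\hat\theta-\theta_0\|_1=O_p(\sqrt m\,r_n)$.*

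*(b) If $p\le n^{2/3}$ and $m\log(ep/m)=o(\sqrt n)$, the maximizer of $L$ over vectors with at most $m$ nonzero slopes has squared error $O_p(m\log(ep/m)/n)$.*

*Proof.* For $\|\delta\|_1\le1$, all indices on the segment from $\theta_0$ to $\theta_0+\delta$ lie in $[-2K,2K]$. With $\hat\Sigma=n^{-1}\sum_iw_ix_ix_i'$, it follows that

$$L(\theta_0+\delta)-L(\theta_0)\le S'\delta-c\,\delta'\hat\Sigma\delta. \tag{B.1}$$

(a) By (F1) and $\mathrm ES=0$, for large $C_0$ we have $\|S\|_\infty\le\lambda/2$ wpa1. Likewise, all entries of $\hat\Sigma-P[xx']$ are at most $C\sqrt{\log p/n}$ in absolute value wpa1.

Let $A$ index the intercept and the nonzero slopes. Let $F(\delta)$ be the increase in the Lasso objective from $\theta_0$ to $\theta_0+\delta$. If $\|\delta\|_1\le1$ and $F(\delta)\le0$, then (B.1) gives

$$c\,\delta'\hat\Sigma\delta+\tfrac\lambda2\|\delta_{A^c}\|_1\le\tfrac{3\lambda}2\|\delta_A\|_1.$$

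Thus $\|\delta\|_1\le4\sqrt{m+1}\,\|\delta\|$. Since $m\sqrt{\log p/n}\to0$, this implies $\delta'\hat\Sigma\delta\ge\|\delta\|^2/(2K)$. Hence $\|\delta\|\le C\sqrt m\,\lambda$ and $\|\delta\|_1\le Cm\lambda=o(1)$.

The convex set $\{F\le0\}$ contains zero and does not meet $\{\|\delta\|_1=1\}$. These bounds therefore hold on the whole set, which contains every minimizer.

(b) Let $\mathcal D_0$ be the set of unit vectors with at most $2m+1$ nonzero entries. Then $W(\mathcal D_0)\le C\sqrt{m\log(ep/m)}$. By (F1) and (F3),

$$\Gamma=\sup_{f\in\mathcal D_0}S'f=O_p\big(\sqrt{m\log(ep/m)/n}\big).$$

By (B.1) and Lemma B.2, wpa1, $L(\theta_0+sf)-L(\theta_0)\le s\Gamma-cs^2$ for all $f\in\mathcal D_0$ and $0\le s\le(2m+1)^{-1/2}$. This bound is negative for $s>\Gamma/c$. Such values of $s$ lie in the stated range wpa1, because $\sqrt m\,\Gamma=o_p(1)$. By concavity, the difference stays negative for all larger $s$. The error of the constrained maximizer is a multiple of some $f\in\mathcal D_0$, so its norm is at most $\Gamma/c$. ∎
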